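# Exact Convex Relaxations for Energy Management with Dynamic Storage Models: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which dynamic storage models can be used in convex energy management. We consider linear circuits that exchange power with a network through dc-dc converters, so that every port power is the product of a voltage and a current. We will first show that the set of attainable power profiles is convex if and only if the scattering response of the circuit is nonnegative up to sign changes. In that case, a second-order cone relaxation is exact for every cost function. It will then be shown that every fixed circuit that fails this test at rest leads to an NP-hard energy-management problem. The convex class contains all battery models with an affine open-circuit voltage and any number of RC pairs. For these, we give an exact formulation of linear size that includes voltage limits, current limits and charge sustenance. Finally, small examples illustrate the limits of exactness.

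## I. Introduction

Vehicle energy management distributes a power demand over engines, batteries and other energy buffers. Convex formulations are attractive for this task, see, e.g., [1]–[3], because they give globally optimal solutions for long horizons and many components. Their use depends on having component models for which the convex relaxation is exact.

The storage models for which exactness is known have, to our knowledge, one state per unit and static losses. A voltage source or capacitor behind a resistor is treated in [2], [4], [5], and charging and discharging efficiencies are treated in [6], [7]. Standard battery models also contain RC pairs, which make the voltage depend on past currents. Such circuits are covered by the port-Hamiltonian formulation of [8], which Heuts and Donkers include in their framework [1]. However, the product of voltage and current has an indefinite Hessian, so it does not meet the convexity requirement of [1]. This leaves open which circuits admit an exact convex model.

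Related questions have been studied for static problems. Quadratic programs with suitable sign patterns become convex in squared variables [9], [10]. This mechanism appears in dc power flow [11], [12], together with the dominance of high-voltage solutions, and in the robustness analysis of positive systems [13]. Our sufficiency proofs use these ideas. A converse for a single quadratic function and this particular substitution is given in [14]. Such results do not exclude other ways of convexifying a circuit.

In this paper, we give a necessary and sufficient condition. In scattering variables, a sign test decides whether the attainable power profiles form a convex set (Theorem 5). If the test fails, no auxiliary variables can provide an exact convex model. If it fails for the circuit at rest, energy management with that one fixed circuit is NP-hard (Theorem 6). The main step is to extract a binary choice from any violation of the test, however small. We also show that batteries with RC pairs pass the test and retain an exact relaxation under operating limits (Theorem 8).

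Section II describes the problem and gives examples. Section III contains the results and their proofs. Three numerical cases are worked out in Section IV, and Section V concludes.

## II. Modelling Framework

This section first separates the storage circuit from the rest of the power network. It then states the optimal control problem and gives three examples.

### A. General description

We consider a linear circuit with $M$ ports over the time steps $k\in\{0,\dots,K-1\}$. Port $m$ has current $u_{m,k}$ and voltage $y_{m,k}$, and absorbs the power $p_{m,k}$. Since each port is connected through a dc-dc converter, the rest of the network only sees these powers. We represent that network by a convex cost $f(p)$, which is $+\infty$ for profiles that it cannot accommodate.

### B. Optimal Control Problem

The energy-management problem is

$$\min_{u,y,x,p}\ f(p) \tag{1a}$$

subject to the converter equations

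$$p_{m,k}=y_{m,k}u_{m,k} \tag{1b}$$

and the circuit dynamics

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad x_0=x_{\rm init}. \tag{1c}$$

Constant sources are included as states. We assume throughout that $D$ is diagonal with positive diagonal entries, so that different ports interact through the state only. Limits on currents and voltages are added in Section III-C.

Let $N=MK$, and let $\mathcal P\subseteq\mathbb R^N$ be the set of profiles $p$ allowed by (1b) and (1c). If surplus power can be dissipated at the ports, the relevant set is $\mathcal P^\uparrow=\mathcal P+\mathbb R^N_{\geqslant0}$.

### C. Examples

**Example 1.** Consider a Thevenin battery model, with the current held constant over intervals of length $\delta$ and the voltage sampled at the end of each interval:

$$\xi_{j,k+1}=\rho_j\xi_{j,k}+r_ju_k,\qquad y_k=U+R_0u_k+\sum_{j=1}^n\xi_{j,k+1}. \tag{2}$$

Here $U>0$, $R_0\geqslant0$ and $\xi_{j,0}=0$. An RC pair has $\rho_j=e^{-\delta/(R_jC_j)}$ and $r_j=R_j(1-\rho_j)$. An open-circuit voltage that rises linearly with charge is a term with $\rho_j=1$ and $r_j=\delta/C_j$, which also covers supercapacitors. After merging equal poles, we have $0<\rho_1<\dots<\rho_n\leqslant1$, $r_j>0$ and $D=R_0+\sum_jr_j$. The power $p_1$ contains a term in $u_0u_1$ but none in $u_0^2$, so it is not a convex function of the currents.

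**Example 2.** In a series hybrid vehicle, $M$ storage units and a generator supply a load $v_k$ through a node with a brake. This gives

$$f(p)=\sum_k\varphi\Big(\max\Big\{0,\ v_k+\sum_mp_{m,k}\Big\}\Big),$$

where the fuel map $\varphi$ is convex, nondecreasing, and $+\infty$ above the rated power. This $f$ is convex and nondecreasing.

**Example 3.** Every linear port-Hamiltonian one-port with a series resistance takes the form (1c), with $D>0$, under the implicit midpoint rule. This includes LC filters and electric machines coupled to elastic drivelines or suspensions. Several such units side by side have a diagonal $D$.

## III. Solution Framework

We use the classical scattering variables $a_k=y_k+Du_k$ and $b_k=y_k-Du_k$. With $\hat B=B(2D)^{-1}$ and $\hat A=A-\hat BC$, the dynamics become $x_{k+1}=\hat Ax_k+\hat Ba_k$ and $b_k=Cx_k$. Hence $a$ can replace $u$ as the free input. Stacking all entries in time order gives

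$$b=c+Sa,\qquad p=a\circ a-b\circ b, \tag{3}$$

where $\circ$ is the entrywise product. In (3), and in Sections III-A and III-B, we have rescaled $p_{m,k}$ by the positive constant $4D_{mm}$. The vector $c$ has blocks $C\hat A^kx_{\rm init}$. The matrix $S$ is strictly lower triangular and block Toeplitz, with block $s_k=C\hat A^{k-1}\hat B$ at lag $k\geqslant1$.

We call a matrix *balanced* if it can be made entrywise nonnegative by changing the signs of some rows and some columns. This is balance of its signed bipartite graph [15], and it can be tested by a graph search.

### A. Global Solutions using Convex Relaxations

Introducing $\alpha_i$ and $\beta_i$ for $a_i^2$ and $b_i^2$, we relax (3) into

$$\alpha_i-\beta_i\leqslant p_i,\qquad \alpha_i\geqslant0,\qquad 0\leqslant\beta_i\leqslant\Big(|c_i|+\sum_{j<i}|S_{ij}|\sqrt{\alpha_j}\Big)^2 \tag{4}$$

for $i=1,\dots,N$. Let $\mathcal R$ be the set of $p$ for which (4) is feasible. The triangle inequality gives $\mathcal P\subseteq\mathcal P^\uparrow\subseteq\mathcal R$. For nonnegative $Y$, $X_l$ and $g_l$, we have

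$$Y\leqslant\Big(\sum_lg_l\sqrt{X_l}\Big)^2\iff \exists\,t:\ \ Y\leqslant\sum_lg_lt_l,\quad t_l^2\leqslant X_lY. \tag{5}$$

Therefore $\mathcal R$ is convex and is described by $O(N^2)$ three-dimensional second-order cones.

We will show that balance makes this relaxation exact. The converse is harder, because $a_i$ and $b_i$ share one power constraint, so an offending submatrix cannot simply be isolated. The following lemma constructs prices under which exactly two power profiles remain optimal.

**Lemma 4.** *Let $H$ be a strictly lower triangular matrix indexed by $0,\dots,T$. Suppose that $H$ is unbalanced, while its principal submatrices on $\{0,\dots,T-1\}$ and $\{1,\dots,T\}$ are balanced. Put $\pi(a)=a\circ a-Ha\circ Ha$. Then there are a vector $\mu>0$, an index set $J\ni0$, and distinct vectors $p^+,p^-$ with $p_J^+=p_J^-$ and $p_0^\pm=1$, such that*

*a) $\mu^\top\pi(a)\geqslant0$ for all $a$;*

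*b) $\{\pi(a):\ \mu^\top\pi(a)=0,\ \pi(a)_J=p^+_J\}=\{p^+,p^-\}$.*

*If $H$ is rational, then $\mu$ and $p^\pm$ can be taken rational.*

*Proof.* *Step 1: signs.* Form the bipartite graph whose vertices are the nonzero rows and the nonzero columns of $H$, with an edge for each nonzero entry. Row $0$ and column $T$ are zero. Column $0$ and row $T$ are vertices, since deleting either makes $H$ balanced.

Sign changes of rows and columns preserve the range of $\pi$. We may therefore assume that columns $1,\dots,T$ are nonnegative. We then have the following property.

(∗) *On the rows of a connected subgraph that avoids column $0$ and row $T$, the entries of column $0$ do not take both signs.*

Indeed, take row and column signs that balance $H$ without row $T$. They are constant on the subgraph, because its edges are positive, and (∗) follows.

Delete column $0$ from the graph, and let $\mathcal C_1$ be the component containing row $T$. Flipping all rows and columns of a component only changes the sign of column $0$ on that component. By (∗), we can thus make column $0$ nonnegative outside $\mathcal C_1$. Let $e$ be the part of column $0$ in the rows of $\mathcal C_1$, so that

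$$Ha=\bar Ha+a_0e,\qquad \bar H\geqslant0.$$

The vector $e$ takes both signs, since otherwise $H$ would be balanced. In particular, $\mathcal C_1$ has at least two rows, so every row vertex is a nonzero row of $\bar H$. Call the components of $\mathcal C_1$ minus row $T$ *branches*. By (∗), $e$ does not take both signs on any branch.

From now on, we use the edges of $\bar H$ on the same vertices. The components are $\mathcal C_0$, which contains column $0$, the component $\mathcal C_1$, and possibly further components $\mathcal C_2,\dots,\mathcal C_r$.

*Step 2: prices.* Choose $w$ positive on row vertices and zero elsewhere, with $w^\top e=0$. Put $\bar a_0=1$, $\bar b_0=0$ and, provisionally, $\mu_0=(\bar H^\top w)_0\geqslant0$. For $i=1,\dots,T$, define recursively

$$\bar b_i=(\bar H\bar a)_i,\qquad \mu_i=\begin{cases}w_i/\bar b_i&\text{if row $i$ is a vertex,}\\1&\text{otherwise,}\end{cases}\qquad \bar a_i=\frac{(\bar H^\top w)_i}{\mu_i}.$$

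By induction, $\bar b$ is positive on row vertices, $\bar a$ is positive on column vertices, and both vanish elsewhere. Moreover, $\mu\circ\bar b=w$ and $\mu\circ\bar a=\bar H^\top w$. The edge weights $\gamma_{ij}=w_i\bar H_{ij}\bar a_j$ therefore have row sums $\mu_i\bar b_i^2$ and column sums $\mu_j\bar a_j^2$.

Let $Q=\operatorname{diag}(\mu)-\bar H^\top\operatorname{diag}(\mu)\bar H$. Expanding the squares shows that

$$a^\top Qa=\sum_{\text{edges }(i,j)}\gamma_{ij}\Big(\frac{a_j}{\bar a_j}-\frac{(\bar Ha)_i}{\bar b_i}\Big)^2+\sum_{j:\,\bar a_j=0}\mu_ja_j^2 .$$

Write $\bar a^l$ and $\bar b^l$ for the restrictions of $\bar a$ and $\bar b$ to the columns and rows of $\mathcal C_l$, padded with zeros. Then $Q\succeq0$, and its kernel is spanned by $\bar a^0,\dots,\bar a^r$.

The vector $h=\bar H^\top(\mu\circ e)$ is supported on the columns of $\mathcal C_1$, and $h^\top\bar a^1=w^\top e=0$. As $Q$ is block diagonal with respect to the components, $Qz=h$ has a solution $z$ supported on those columns. Keeping $Q$ fixed, we now increase $\mu_0$ by $e^\top(\mu\circ e)+z^\top Qz>0$. Then $\mu>0$ and

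$$\mu^\top\pi(a)=(a-a_0z)^\top Q(a-a_0z),$$

which proves a).

Since $\pi(a)_0=a_0^2$ and $\pi(-a)=\pi(a)$, it suffices for b) to consider $a_0=1$. The zeros of $\mu^\top\pi$ are then $a=\bar a^0+z+\sum_{l\geqslant1}t_l\bar a^l$ with $t\in\mathbb R^r$. Put $\zeta=\bar Hz+e$, which is supported on the rows of $\mathcal C_1$. Different components have disjoint supports, so at these zeros

$$\pi(a)=\pi(\bar a^0+z)+\sum_{l\geqslant1}t_l^2\pi^l+t_1d, \tag{6}$$

where $\pi^l=\bar a^l\circ\bar a^l-\bar b^l\circ\bar b^l$ and $d=2(z\circ\bar a-\zeta\circ\bar b)$.

*Step 3: $d$ is not in the span of $\pi^1,\dots,\pi^r$.* Suppose that $d+2\sum_{l\geqslant1}\theta_l\pi^l=0$. Define a potential $\Phi$ on the vertices by $\Phi=0$ on $\mathcal C_0$, by $\Phi=\theta_l$ on $\mathcal C_l$ for $l\geqslant2$, and on $\mathcal C_1$ by

$$\Phi(\text{col }j)=z_j/\bar a_j+\theta_1,\qquad \Phi(\text{row }i)=\zeta_i/\bar b_i+\theta_1 .$$

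The supposed relation reads

$$\bar a_i^2\,\Phi(\text{col }i)=\bar b_i^2\,\Phi(\text{row }i)\quad\text{for all }i, \tag{7}$$

where a term is zero if its vertex is absent. Taking $i=T$ gives $\Phi(\text{row }T)=0$. At the columns $j$ and rows $i$ of $\mathcal C_1$, we have

$$\sum_i\gamma_{ij}\big(\Phi(\text{col }j)-\Phi(\text{row }i)\big)=\bar a_j(Qz-h)_j=0,$$

$$\sum_j\gamma_{ij}\big(\Phi(\text{row }i)-\Phi(\text{col }j)\big)=w_i(\zeta-\bar Hz)_i=w_ie_i .$$

These are Kirchhoff's equations for a resistor network grounded at row $T$. On each branch, the injected currents $w_ie_i$ have one sign. The grounded Laplacian of a branch is an irreducible nonsingular M-matrix, so its inverse is entrywise positive. Hence $\Phi$ vanishes identically on branches where $e=0$, and vanishes nowhere on the other branches.

A branch of the second kind exists, because $e$ has at least two nonzero entries. Every branch contains a column, so there is a smallest $i$ with $\Phi(\text{col }i)\neq0$. By (7), row $i$ is a vertex with nonzero potential, and thus $i\neq T$. This row is adjacent to a column $j<i$, which lies in the same branch or in the same component $\mathcal C_l$ with $l\ne1$. Then $\Phi(\text{col }j)\neq0$, contradicting the choice of $i$.

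*Step 4: two points.* Let $j_l$ be the first column of $\mathcal C_l$, and put $J=\{0,j_1,\dots,j_r\}$. The first nonzero entry of $\pi^l$ is at $j_l$. Hence the restrictions of $\pi^1,\dots,\pi^r$ to $J\setminus\{0\}$ form an invertible matrix. Choose $\kappa$ such that $d'=d+\sum_l\kappa_l\pi^l$ vanishes on $J\setminus\{0\}$. It also vanishes at index $0$, and $d'\neq0$ by Step 3. Equation (6) becomes

$$\pi(a)=\pi(\bar a^0+z)+\sum_{l\geqslant1}(t_l^2-\kappa_lt_1)\pi^l+t_1d'.$$

Prescribing $\pi(a)_J$ is thus equivalent to prescribing all the numbers $t_l^2-\kappa_lt_1$. For $l=1$, we prescribe $1-\kappa_1^2/4$, which forces $t_1=\kappa_1/2\pm1$. For $l\geqslant2$, we prescribe $|\kappa_l|(1+|\kappa_1|/2)$, so that a real $t_l$ exists for both values of $t_1$. Exactly two profiles remain, and they differ by $2d'$. This proves b). If $H$ is rational, we can take $w$ and $z$ rational, and then so are $\mu$ and $p^\pm$. ∎

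Below, $a^\pm$ denote vectors with $\pi(a^\pm)=p^\pm$ and $a_0^\pm=1$, and $p^c=(p^++p^-)/2$. Note that

$$\text{no } a \text{ satisfies } \pi(a)\leqslant p^c. \tag{8}$$

Otherwise $0\leqslant\mu^\top\pi(a)\leqslant\mu^\top p^c=0$ would force $\pi(a)=p^c$, contrary to b). We can now state the main result.

**Theorem 5.** *For any vector $c$ and any strictly lower triangular $S$ in (3), the following statements are equivalent:*

*i) the matrix $[\,c\ \ S\,]$ is balanced;*

*ii) $\mathcal P=\mathcal R$;*

*iii) $\mathcal P$ is convex;*

*iv) $\mathcal P^\uparrow$ is convex.*

*If they hold, then for every $f$, minimizing $f$ subject to (4) gives the optimal value and the optimal power profiles of (1).*

*Proof.* Assume i). There are signs $\sigma_i,\tau_j$ with $\sigma_ic_i=|c_i|$ and $\sigma_iS_{ij}\tau_j=|S_{ij}|$. Given a solution of (4), define recursively

$$b_i=c_i+\sum_{j<i}S_{ij}a_j,\qquad a_i=\tau_i\sqrt{p_i+b_i^2}. \tag{9}$$

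If $\tau_ja_j\geqslant\sqrt{\alpha_j}$ for all $j<i$, then $\sigma_ib_i\geqslant\sqrt{\beta_i}$, and so $p_i+b_i^2\geqslant\alpha_i$. By induction, (9) is well defined, and it realizes $p$ exactly. This proves ii) and the final claim. Clearly, ii) implies iii), and iii) implies iv).

Now assume that i) fails. The matrix $\left[\begin{smallmatrix}0&0\\c&S\end{smallmatrix}\right]$, indexed by $0,\dots,N$, is unbalanced. Take a shortest index interval $I$ on which its principal submatrix $H$ is unbalanced, and apply Lemma 4.

If $0\in I$, drop the first entry of $a^\pm$ and pad with zeros. This gives two profiles in $\mathcal P$, and by (8) their midpoint is not in $\mathcal P^\uparrow$.

If $0\notin I$, use the inputs that equal $\Lambda a^\pm$ on $I$ and zero elsewhere. As $\Lambda\to\infty$, their profiles divided by $\Lambda^2$ tend to zero before $I$ and to $p^\pm$ on $I$. If $\mathcal P^\uparrow$ were convex, some input $a^\Lambda$ would have a profile bounded above by their midpoint. By induction on the index in (3), $a^\Lambda/\Lambda$ tends to zero before $I$ and stays bounded on $I$. An accumulation point contradicts (8). Hence iv) fails in both cases. ∎

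Projections of convex sets are convex. Thus, when i) fails, no convex model in any number of auxiliary variables describes the port powers exactly. The theorem does not use the Toeplitz structure, so it also covers time-varying circuits and known disturbances.

### B. Complexity when the Relaxation Is Not Exact

A non-convex problem might still be solvable efficiently by other means. The next result excludes this for every unbalanced $S$, unless $\mathrm P=\mathrm{NP}$. The network only needs converter power limits and two weighted energy budgets, such as a cost and a fuel reserve.

**Theorem 6.** *Fix rational $A,B,C,D,x_{\rm init}$ such that $S$ is unbalanced for some horizon. Given a horizon $K$, rational vectors $\overline p$ and $g^\pm\geqslant0$, and rational numbers $\gamma^\pm$, it is NP-hard to decide whether some $p\in\mathcal P$ satisfies*

$$p\leqslant\overline p,\qquad (g^+)^\top p\leqslant\gamma^+,\qquad (g^-)^\top p\leqslant\gamma^- . \tag{10}$$

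*The same holds for $\mathcal P^\uparrow$.*

*Proof.* The two questions are equivalent, since decreasing $p$ preserves (10). All constants below, including those in $O(\cdot)$, depend only on the fixed circuit.

*Step 1: one binary choice.* Apply Lemma 4 to a shortest interval $I$ on which the principal submatrix of $S$ is unbalanced. Let $L$ be a multiple of $M$ with $I\subseteq\{1,\dots,L\}$. Let $S_L$ be the leading $L\times L$ block of $S$, and put $\pi_L(a)=a\circ a-S_La\circ S_La$. Pad $\mu$, $a^\pm$, $p^\pm$ and $p^c$ with zeros to length $L$, and let $\hat p=\max\{p^+,p^-\}$ entrywise. Then $\pi_L(a^\pm)\leqslant\hat p$, and $\pi_L(a^\pm)=p^\pm$ on $I$.

Choose $\ell$ supported on one index of $I$ such that $\ell^\top(p^\pm-p^c)=\pm1$. Let $\nu$ be $\mu$ with its entries in $J$ halved, and scale $\mu$ so that $\nu\geqslant|\ell|$. Define

$$F(p)=\nu^\top(p-p^c),\qquad G(p)=\ell^\top(p-p^c).$$

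If $p=\pi_L(a)\leqslant\hat p$, then $a$ vanishes before $I$, by induction on the index. Lemma 4 then gives

$$F(p)=\mu^\top p+\tfrac12\sum_{j\in J}\mu_j(\hat p_j-p_j)\geqslant0,$$

with equality only if $G(p)=\pm1$.

*Step 2: robustness.* By triangularity, there is a constant $R$ such that $\|a\|_\infty\leqslant R$ whenever

$$a\circ a-(S_La+v)\circ(S_La+v)\leqslant\hat p+\mathbf 1\quad\text{for some } v \text{ with }\|v\|_\infty\leqslant1 .$$

We use the Łojasiewicz inequality [16, Cor. 2.6.7]. If $\phi$ and $\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\phi$ does, then $|\psi|\leqslant C_0|\phi|^\theta$ for some $C_0$ and $\theta\in(0,1]$.

On the cube $\|a\|_\infty\leqslant R$, put $p=\pi_L(a)$ and take $\phi=\max\{0,F(p),\max_j(p_j-\hat p_j)\}$. By Step 1, we obtain for every $\eta\geqslant0$ that

$$p\leqslant\hat p+\eta\mathbf 1,\ \ F(p)\leqslant\eta\quad\Longrightarrow\quad |F(p)|+\big||G(p)|-1\big|=O(\eta^\theta). \tag{11}$$

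*Step 3: the instance.* The NP-complete problem PARTITION [17] asks whether given positive integers $\omega_1,\dots,\omega_n$ admit signs $\sigma_i$ with $\sum_i\sigma_i\omega_i=0$. Let $\Omega=\sum_i\omega_i\geqslant2$ and $\varepsilon=\Omega^{-m_0}$, where the integer constant $m_0$ is chosen below.

Take $N=nL$, split into $n$ blocks of length $L$. For a large integer $\Lambda$, let $a^{(i)}$ be block $i$ of $a$ divided by $\Lambda^i$, and let $p^{(i)}$ be block $i$ of $p$ divided by $\Lambda^{2i}$. We impose

$$p^{(i)}\leqslant\hat p+\varepsilon\mathbf 1\ \ \text{for all } i,\qquad \sum_i\omega_i\big(F(p^{(i)})\pm G(p^{(i)})\big)\leqslant2\|\nu\|_1\Omega\varepsilon . \tag{12}$$

These constraints have the form (10), because $\nu\pm\ell\geqslant0$.

The entries of $c$ and $S$ are bounded in magnitude by $\Gamma^N$ for a constant $\Gamma$. Suppose that $a^{(1)},\dots,a^{(i-1)}$ are bounded by $R$. Then $c$ and the earlier blocks contribute at most $(1+NR)\Gamma^N/\Lambda$ to each entry of block $i$ of $b/\Lambda^i$. We can make this smaller than any fixed multiple of $\varepsilon$ with a $\Lambda$ of polynomial bit length. By induction on $i$, such a choice ensures

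$$\|a^{(i)}\|_\infty\leqslant R,\qquad \|p^{(i)}-\pi_L(a^{(i)})\|_\infty\leqslant\varepsilon . \tag{13}$$

This holds for every input satisfying (12), and for every input with all $a^{(i)}\in\{a^+,a^-\}$.

*Step 4: correctness.* If $\sum_i\sigma_i\omega_i=0$, then the input with $a^{(i)}=a^{\sigma_i}$ satisfies (12), by (13).

Conversely, suppose that (12) holds. Let $F_i$ and $G_i$ be the values of $F$ and $G$ at $\pi_L(a^{(i)})$. By (13), we have $\pi_L(a^{(i)})\leqslant\hat p+2\varepsilon\mathbf 1$ and

$$\sum_i\omega_iF_i+\Big|\sum_i\omega_iG_i\Big|\leqslant O(\Omega\varepsilon).$$

Either $F_i>0$, or (11) applies with $\eta=2\varepsilon$. In both cases $F_i\geqslant-O(\varepsilon^\theta)$. It follows that every $F_i$, as well as $|\sum_i\omega_iG_i|$, is at most $O(\Omega\varepsilon^\theta)$. Applying (11) again gives signs $\sigma_i$ with $|G_i-\sigma_i|=O(\Omega\varepsilon^{\theta^2})$. Hence

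$$\Big|\sum_i\sigma_i\omega_i\Big|=O(\Omega^2\varepsilon^{\theta^2}).$$

For a sufficiently large constant $m_0$, this integer is smaller than one and is therefore zero. ∎

This reduction uses large numbers, so it proves weak NP-hardness. With many copies of the circuit at rest and linear network constraints, the problem is strongly NP-hard at a fixed horizon. To see this, take one copy for each triple in an instance of EXACT COVER BY 3-SETS [17]. Impose $p\leqslant\hat p$ and $F(p)\leqslant0$ on each copy, so that $(1+G(p))/2$ is a free binary variable. For each element, require these variables to sum to one over the triples containing it.

For circuits at rest, the two theorems give a dichotomy.

**Corollary 7.** *Fix a rational circuit with $x_{\rm init}=0$. If $S$ is balanced for every horizon, then (4) is exact for every horizon and cost. Otherwise, (1) is NP-hard.*

*For $M=1$ and at least two nonzero $s_k$, let $k_0$ be the first lag with $s_{k_0}\ne0$, and let $\Delta=\gcd\{k-k_0: s_k\neq0\}$. The first case occurs if and only if, for some $\vartheta\in\{-1,1\}$,*

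$$\vartheta^l\,s_{k_0}\,s_{k_0+l\Delta}\geqslant0\quad\text{for all }l\geqslant0. \tag{14}$$

*Proof.* Only (14) remains to be shown. If it holds, the column signs $\vartheta^{\lfloor j/\Delta\rfloor}$ and the row signs $\operatorname{sgn}(s_{k_0})\vartheta^{\lfloor(i-k_0)/\Delta\rfloor}$ balance $S$.

Conversely, suppose that every horizon is balanced. Shift invariance and a diagonal argument give signs indexed by $\mathbb Z$ with $\sigma_{j+k}\tau_j=\operatorname{sgn}s_k$ whenever $s_k\neq0$. For such $k$, comparing two entries in row $j+k$ gives $\tau_j\tau_{j+k-k_0}=\operatorname{sgn}(s_ks_{k_0})$ for all $j$. The shifts $h$ for which $\tau_j\tau_{j+h}$ does not depend on $j$ form a subgroup of $\mathbb Z$. This subgroup contains $\Delta$, and (14) follows with $\vartheta=\tau_0\tau_\Delta$. ∎

For instance, suppose that $s_k$ is dominated by one damped oscillation whose angle per sample is an irrational multiple of $\pi$. Then $s_{k_0+2l\Delta}$ takes both signs, so (14) fails. Circuits from Example 3 with such a response are on the hard side.

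### C. Second-order Cone Formulation for Batteries

We return to Example 1, with $p_k=y_ku_k$ in physical units. Let $q_k=\delta\sum_{j<k}u_j$ be the net charge added. We impose

$$\underline y\leqslant y_k\leqslant\overline y,\qquad \underline u\leqslant u_k\leqslant\overline u,\qquad q_{k+1}\geqslant\underline q_{k+1}, \tag{15}$$

where $0<\underline y\leqslant U\leqslant\overline y$ and $\underline u\leqslant0\leqslant\overline u$. Charge sustenance corresponds to $\underline q_K=0$.

We first rewrite (2) with the voltage as input, as in the classical Foster expansion. The impedance $Z(z)=R_0+\sum_jr_jz/(z-\rho_j)$ satisfies $Z(0)\geqslant0$, and $Z'<0$ on the real axis away from its poles. Its $n$ zeros therefore satisfy $0\leqslant\lambda_1<\rho_1<\lambda_2<\dots<\lambda_n<\rho_n$. Partial fractions give

$$\frac D{Z(z)}=1-\sum_{l=1}^n\frac{g_l(1-\lambda_l)}{z-\lambda_l},\qquad g_l=\frac{-D}{(1-\lambda_l)Z'(\lambda_l)}>0 .$$

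Letting $z\downarrow1$ shows that $g_0:=1-\sum_{l\geqslant1}g_l\geqslant0$. Thus (2) is equivalent to

$$Du_k=y_k-b_k,\qquad b_k=g_0U+\sum_{l\geqslant1}g_l\eta_{l,k},\qquad \eta_{l,k+1}=\lambda_l\eta_{l,k}+(1-\lambda_l)y_k, \tag{16}$$

with $\eta_{l,0}=U$. Since $y=(a+b)/2$ and all these weights are nonnegative, we have $c\geqslant0$ and $S\geqslant0$. Every such battery is therefore balanced, for every sampling time. Summing (16) over time gives

$$\frac{Dq_k}{\delta}=g_0\sum_{j<k}(y_j-U)+\sum_{l\geqslant1}\frac{g_l(\eta_{l,k}-U)}{1-\lambda_l}. \tag{17}$$

We now introduce nonnegative variables $W_k$, $V_k$ and $X_{l,k}$ for $y_k^2$, $b_k^2$ and $\eta_{l,k}^2$, with $X_{l,0}=U^2$. The relaxation is

$$W_k-\sqrt{W_kV_k}\leqslant Dp_k,\qquad V_k\leqslant\Big(g_0U+\sum_{l\geqslant1}g_l\sqrt{X_{l,k}}\Big)^2, \tag{18a}$$

$$X_{l,k+1}\leqslant\big(\lambda_l\sqrt{X_{l,k}}+(1-\lambda_l)\sqrt{W_k}\big)^2, \tag{18b}$$

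$$\underline y^2\leqslant W_k\leqslant\overline y^2,\qquad \underline u\sqrt{W_k}\leqslant p_k\leqslant\overline u\sqrt{W_k}, \tag{18c}$$

$$g_0\sum_{j\leqslant k}(\sqrt{W_j}-U)+\sum_{l\geqslant1}\frac{g_l(\sqrt{X_{l,k+1}}-U)}{1-\lambda_l}\geqslant\frac{D\underline q_{k+1}}{\delta}. \tag{18d}$$

By (5), these constraints can be written with $O(nK)$ variables and three-dimensional second-order cones.

**Theorem 8.** *Consider (1) with any number of batteries (2), each subject to (15). Assume that $f$ does not increase when a positive entry of $p$ is reduced to a smaller nonnegative value. Then replacing each battery by (18) preserves the optimal value, and a global optimizer is recovered from any relaxed optimizer by one forward simulation. If $\overline y=\infty$ for every battery, the assumption on $f$ is not needed.*

*Proof.* Every trajectory satisfying (15) gives a solution of (18) by squaring. Conversely, take a solution of (18) for one battery, and simulate (16) with

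$$y_k=\min\{\overline y,\ y_k^*\},\qquad y_k^*=\tfrac12\Big(b_k+\sqrt{b_k^2+4Dp_k}\Big).$$

We claim that $\sqrt{X_{l,k}}\leqslant\eta_{l,k}\leqslant\overline y$ for all $l$ and $k$. This holds at $k=0$. If it holds at $k$, then $\sqrt{V_k}\leqslant b_k\leqslant\overline y$. By (18a), the number $t=\sqrt{W_k}$ satisfies $t^2-b_kt\leqslant Dp_k$. The larger root $y_k^*$ of the corresponding equation is thus real and at least $\sqrt{W_k}$. Hence $\sqrt{W_k}\leqslant y_k\leqslant\overline y$, and (18b) gives the claim at $k+1$.

The voltage limits now follow from (18c). The charge limits follow from (17) and (18d).

Let $p_k'=y_k(y_k-b_k)/D$ be the realized power. If $y_k^*\leqslant\overline y$, then $p_k'=p_k$. Otherwise $b_k\leqslant y_k<y_k^*$, so $0\leqslant p_k'<p_k$. In both cases, (18c) gives

$$\underline u\,y_k\leqslant\min\{0,p_k\}\leqslant p_k'\leqslant p_k\leqslant\overline u\,y_k,$$

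so the current limits hold. Applying this to every battery gives a feasible trajectory with $f(p')\leqslant f(p)$. If $\overline y=\infty$, then $p'=p$. ∎

The assumption on $f$ says that charging can be curtailed at no cost. It holds in Example 2, and it also appears in [6] for static losses.

If the open-circuit voltage rises with charge, so that $\rho_n=1$, the voltage limit also prevents overcharging. Indeed, $g_0=0$ in this case, and differentiating $D/Z$ at $z=1$ gives $\sum_{l\geqslant1}g_l/(1-\lambda_l)=D/r_n$. By (17), the open-circuit voltage $U+r_nq_k/\delta$ then never exceeds $\overline y$. A separate upper bound on $q_k$ can destroy convexity, as Case 2 below shows.

## IV. Numerical Examples Showing the Limits of Exactness

We consider three cases that can be verified by hand.

**Case 1: one RC pair.** Take (2) with $n=1$, $U=r_1=\delta=1$, $R_0=0$ and $\rho_1=1/2$. Then $b_0=1$ and $b_1=(1+y_0)/2$. For $K=2$, the attainable profiles are

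$$p_0\geqslant-\tfrac14,\qquad p_1\geqslant-\tfrac1{32}\big(5+2p_0+3\sqrt{1+4p_0}\big).$$

This set is convex, although $p_1=u_1(1+u_0/2+u_1)$ is indefinite in the currents.

**Case 2: an upper bound on charge.** For the same battery and $K=4$, impose $q_k\leqslant0$ for all $k$, and $q_2,q_4\geqslant0$. Then $u=(-t,t,-w,w)$ with $t,w\geqslant0$, and

$$p_1=t(1+t/2),\qquad p_2=-w(1+t/4-w),\qquad p_3=w(1+t/8+w/2).$$

The zero profile is attainable, and so is the profile $p^*$ with $t=1/2$ and $w=1/100$. An attainable $p\leqslant p^*/2$ would need $t\leqslant5/16$, $w>0$ and $-p_2/p_3\geqslant-p_2^*/p_3^*>1.04$. However, $-p_2/p_3\leqslant(1+t/4)/(1+t/8)<1.04$. The feasible profiles are therefore non-convex, even if dissipation is allowed.

**Case 3: an unbalanced circuit.** Take a one-port at rest with $(s_1,s_2,s_3)=(\frac12,\frac14,-\frac18)$ and $s_k=0$ for $k>3$. It is passive, since $\sum_k|s_k|<1$, but it violates (14). In the scaling of (3),

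$$8p_0+16p_1+32p_2+64p_3=(a_0-2a_1+4a_2)^2+64a_3^2 .$$

With $p_0=1$ and $p_1=0$, this cost vanishes at exactly two profiles, $(1,0,-\frac14,0)$ and $(1,0,\frac14,-\frac14)$. They are produced by $a=(1,\frac12,0,0)$ and $a=(1,-\frac12,-\frac12,0)$, and they form the binary choice of Lemma 4. Energy management with this third-order circuit is NP-hard, whereas changing the sign of $s_3$ makes (4) exact for every horizon.

## V. Conclusion

We have characterized the linear circuits with positive diagonal feedthrough that admit an exact convex model of their port powers. They are precisely those with a balanced scattering response, and second-order cones always suffice. For circuits at rest, every other case is NP-hard. Batteries with an affine open-circuit voltage and any number of RC pairs lie on the convex side. Their relaxation remains exact under the limits (15) when charging can be curtailed.

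The converse results concern circuits without current or voltage limits. We have not determined the complexity when only the initial state breaks the balance, and we have not treated nonlinear open-circuit voltages.
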